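\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cZ}{\mathcal{Z}}

\title{An algorithm for Multi-marginal Optimal Transport with $L^1$ Cost that is linear in the support size and polynomial in the number of marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each step of the Sinkhorn algorithm for multi-marginal optimal transport (MMOT) contracts a tensor with $N^l$ entries, where $l$ is the number of marginals and $N$ is the support size. For the pairwise $L^1$ cost on a line, Chen, Chen, Luo, Jin and Wu made this step linear in $N$, at the price of a factor $l!$. We replace this factor by an additive term that is polynomial in $l$. On a mesh of length $D$ with regularization $\varepsilon$, our randomized algorithm obtains all tensor-vector products to relative accuracy $\delta$ in $O(lN)+\mathrm{poly}(l,D/\varepsilon,1/\delta)$ operations. It solves the regularized problem within the same bound. Exact products take $O(l2^lN)$ operations and are \#P-hard to compute. In any fixed higher dimension, the additive term becomes $\exp(O(\Gamma^{1/3}\ln\Gamma))\delta^{-O(1)}$, where $\Gamma=l^2\max(1,D/\varepsilon)$. The exponent $1/3$ is optimal under the randomized Exponential Time Hypothesis.
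\end{abstract}

\section{Introduction}

Multi-marginal optimal transport (MMOT) asks for the cheapest joint distribution with $l$ prescribed marginals \cite{GS}. It appears in the computation of barycenters, in incompressible flows and in density functional theory. The usual numerical approach adds an entropy term and runs the Sinkhorn algorithm \cite{BCCNP,LHCJ}.

The obstacle is the size of the kernel tensor. The fastest classical algorithms for general costs take time at least $N^l$ \cite{Aug}. A polynomial dependence on $l$ is available for special structures, such as interaction graphs of bounded treewidth or costs of bounded rank \cite{AB,BQ}, while general pairwise costs are NP-hard \cite{ABhard}. Other methods compress the kernel \cite{SK} or restrict the plan to low rank \cite{CGB}. The pairwise $L^1$ cost couples every two marginals, and none of these results gives a polynomial bound for its regularized problem. For this cost, Chen, Chen, Luo, Jin and Wu \cite{CCLJW}, extending \cite{Liao}, split the tensor-vector product according to the order of the $l$ indices and evaluate each part by a recursion. Their method is linear in $N$, but it has $l!$ parts.

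In this work, we remove the super-polynomial dependence on $l$ in one dimension. We obtain all products in $O(lN)+\mathrm{poly}(l,D/\varepsilon,1/\delta)$ operations (Theorem \ref{thm:main}), and solve the regularized problem at the same cost (Corollary \ref{cor:solve}). There is no assumption on the marginals, the mesh or the size of $\varepsilon$. To our knowledge, this is the first such algorithm that is polynomial in $l$. It does not follow from known results in approximate counting. With two support points per marginal, the sum in question is a ferromagnetic Ising partition function with fields of both signs. For general couplings that problem is equivalent to \#BIS \cite{GJ}, for which Liu and Yin recently obtained a subexponential algorithm \cite{LY}, and no polynomial one is known. We also show that a polynomial bound cannot be expected for exact evaluation or in the plane, and we give faster algorithms for both cases.

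Several ingredients come from earlier work. We use the Hubbard--Stratonovich transform, as in \cite{KLR}, and the Gumbel-max identity, as in \cite{HJ}. Linear bounds on supermodular functions go back to Frank \cite{Frank}, and were applied to partition functions in \cite{DK}. Sorting replicas to bound a partition function is Ruozzi's idea \cite{Ruozzi}. Trading mass for variance resembles Eldan's decompositions \cite{Eldan}. Our estimator is a ``go with the winners'' process \cite{AV}, whose weights are tuned in the spirit of controlled sequential Monte Carlo \cite{HBDD}. The new points are that cutting the mesh loses only a polynomial factor (Lemma \ref{lem:end}), and that one set of multipliers achieves this on all intervals at once (Lemma \ref{lem:all}).

Section \ref{sec:mmot} fixes the notation and reduces the products to scalar sums on a coarse mesh. Section \ref{sec:alg} develops the algorithm in one dimension. Section \ref{sec:gen} treats exact products and higher dimensions, and Section \ref{sec:con} concludes.

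\section{Multi-marginal optimal transport and the Sinkhorn algorithm}\label{sec:mmot}

Let $X\subset[0,D]^d$ be a rectangular mesh with $N$ points, not necessarily uniform. The dimension $d$ is fixed. Let $u_1,\dots,u_l$ be probability vectors on $X$, where $l\ge2$, and let $\Pi$ be the set of their couplings. Put
\[
c(y_1,\dots,y_l)=\sum_{p<q}\|y_p-y_q\|_1,\qquad K=e^{-c/\varepsilon},\qquad \Gamma=l^2\max(1,D/\varepsilon).
\]
The regularized problem is
\[
W_\varepsilon=\min_{T\in\Pi}\ \sum_{y\in X^l}\big(c(y)T(y)+\varepsilon T(y)\ln T(y)\big).
\]
For nonnegative, nonzero vectors $\phi_1,\dots,\phi_l$ on $X$, define
\[
Z(\phi)=\sum_{y\in X^l}K(y)\prod_{q=1}^l\phi_q(y_q),\qquad J_q(x)=\frac{\partial Z}{\partial\phi_q(x)}.
\]
The $J_q$ are the tensor-vector products, and a Sinkhorn step is $\phi_q\leftarrow u_q\oslash J_q$, with pointwise division. Note that $J_q(x)$ is the value of $Z$ when $\phi_q$ is the indicator of $x$, and that $Z=\langle\phi_q,J_q\rangle$.

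As in \cite{CCLJW}, we count operations on real numbers. We allow arithmetic, comparisons, $\exp$, $\ln$, the Gaussian distribution function and its inverse, and uniform random draws. A \emph{$\delta$-estimate} of a positive number is a value within a factor $e^{\pm\delta}$ of it. Throughout, $0<\delta\le1$ and $0<\eta\le1/2$.

Round every coordinate down to a multiple of $\varepsilon\delta/(dl^2)$. This changes $K$ by a factor within $e^{\pm\delta}$, and leaves a \emph{coarse mesh} with at most $(1+d\Gamma/\delta)^d$ points. Summing the $\phi_q$ over the cells, and copying the results back, takes $O(lN)$ operations. Taking medians of independent runs then gives the following reduction.

\begin{lemma}\label{lem:coarse}
Suppose that on the coarse mesh a $\delta$-estimate of $Z$ is obtained with probability $3/4$ in $t$ operations. Then $2\delta$-estimates of all $J_q(x)$, constant on the cells, are obtained with probability $1-\eta$ in $O(lN)+(\Gamma/\delta)^{O(1)}t\ln(1/\eta)$ operations.
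\end{lemma}

Finally, for $y_1,\dots,y_l\in[0,D]$ let $\mu(x)=\#\{q:y_q>x\}$. Counting the pairs separated by $x$ gives
\begin{equation}\label{eq:layer}
\sum_{p<q}|y_p-y_q|=\int_0^D\mu(x)\,(l-\mu(x))\,dx.
\end{equation}

\section{An algorithm for MMOT with polynomial complexity in $l$}\label{sec:alg}

Let $d=1$. After a translation, the coarse mesh is $0=x_0<\dots<x_n\le D$, with $1\le n\le\Gamma/\delta$; a single point is trivial. We write $Z$ as a Gaussian integral in Subsection \ref{sub:gauss}. In Subsections \ref{sub:end} and \ref{sub:all}, we show that its parts on all intervals of the mesh can be given polynomial size simultaneously. Subsection \ref{sub:branch} evaluates parts of polynomial size, and Subsection \ref{sub:impl} assembles the algorithm.

\subsection{From the tensor-vector product to a Gaussian integral}\label{sub:gauss}

Let $\xi_1,\dots,\xi_n$ be independent centered Gaussians with variances $\kappa_t=2(x_t-x_{t-1})/\varepsilon$. Let $\gamma=\bigotimes_t\gamma_t$ be their law, and put $Y_i=\xi_1+\dots+\xi_i$, $Y_0=0$. The total variance $V=\sum_t\kappa_t$ satisfies $l^2V\le2\Gamma$. For $y_q=x_{i_q}$, the function $\mu$ equals $\mu_t=\#\{q:i_q\ge t\}$ on $[x_{t-1},x_t)$. We have $\sum_t\mu_t\xi_t=\sum_qY_{i_q}$ and $\E e^{\mu_t\xi_t}=e^{\kappa_t\mu_t^2/2}$. Hence \eqref{eq:layer} gives
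\begin{equation}\label{eq:HS}
Z=\E\prod_{q=1}^l\ \sum_{i=0}^n\phi_q(x_i)\,e^{Y_i-lx_i/\varepsilon}.
\end{equation}

Normalize $\max\phi_q=1$. Moving one argument changes $K$ by a factor at most $e^\Gamma$. So adding $\delta e^{-\Gamma}/(l(n+1))$ to every entry of one $\phi_q$ multiplies $Z$ by at most $1+\delta/l$. We do this for all $q$. The total effect is at most $e^\delta$, and every $|\ln\phi_q(x_i)|$ is now polynomial in $\Gamma/\delta$.

Next we replace each sum in \eqref{eq:HS} by a geometric mean of maxima. Let $G$ be a standard Gumbel variable minus its mean. For independent copies $G_i$, the variable $\max_i(a_i+G_i)$ has the law of $\ln\sum_ie^{a_i}+G$. Also $\E e^{sG}\le e^{2s^2}$ for $0\le s\le1/2$. Choose $\theta$ with $1/\theta=\lceil10^5l/\delta^2\rceil$, and put $m=l/\theta$. Assign $1/\theta$ of the indices $j\in\{1,\dots,m\}$ to each marginal $q=q(j)$. With independent copies $G_{ji}$ of $G$, set
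\begin{equation}\label{eq:F}
F(\xi)=\theta\sum_{j=1}^m\max_{0\le i\le n}(Y_i-c_{ji}),\qquad c_{ji}=\frac{lx_i}{\varepsilon}-\ln\phi_{q(j)}(x_i)-G_{ji}.
\end{equation}

For each fixed $\xi$, the ratio of $e^{F(\xi)}$ to the product in \eqref{eq:HS} is $e^S$, where $S$ is $\theta$ times a sum of $m$ independent copies of $G$. Since $\E e^S\ge1$,
\[
\E|e^S-1|\le(\E e^{2S}-1)^{1/2}\le(e^{8l\theta}-1)^{1/2}\le\delta/100.
\]
By Fubini's theorem and Markov's inequality, $\int e^F\,d\gamma$ is a $\delta$-estimate of $Z$ with probability at least $0.98$. Put
\[
e_{tj}=c_{jt}-c_{j,t-1},\qquad\Delta=\theta\sum_{t,j}|e_{tj}|.
\]
Again by Markov's inequality, $\Delta$ is polynomial in $\Gamma/\delta$ with probability at least $0.98$. From now on the $G_{ji}$ are fixed.

\subsection{Fixing the maxima at an end point}\label{sub:end}

In this subsection, $n$ and the variances $\kappa_t>0$ are arbitrary, subject to $l^2V\le2\Gamma$. A \emph{system} is a function
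\[
F=\sum_j\theta_j\max_{i\in X_j}(Y_i-c_{ji}),\qquad\theta_j\ge0,\quad\sum_j\theta_j\le l,\quad\emptyset\ne X_j\subset\{0,\dots,n\}.
\]
We call the $j$-th maximum a \emph{strand} of weight $\theta_j$. Write $\cZ(F)=\E e^F$ and $\nu_F=e^F\gamma/\cZ(F)$. We need three properties of $\nu_F$.

First, for $i\le i'$ we have
\[
Y_i(\xi)+Y_{i'}(\xi')\le Y_i(\xi\wedge\xi')+Y_{i'}(\xi\vee\xi').
\]
Thus every strand is supermodular in $\xi$, and the density of $\nu_F$ is log-supermodular. By the FKG inequality \cite{KR}, the $\xi_t$ are \emph{associated} under $\nu_F$: increasing functions of $\xi$ have nonnegative covariance. In particular,
\begin{equation}\label{eq:cov}
\operatorname{Cov}_{\nu_F}(Y_i,Y_{i'})\ge\Var_{\nu_F}(Y_b)\qquad\text{whenever }i,i'\ge b.
\end{equation}

Second, partial sums $S_i$ of centered, square integrable, associated variables satisfy $\E(\max_{1\le i\le b}S_i)^2\le\Var S_b$ \cite[Theorem 2]{NW}. Let $\bar Y_i=\E_{\nu_F}Y_i$ and $W^2=\Var_{\nu_F}(Y_b)$. Applying this inequality with both signs gives
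\begin{equation}\label{eq:max}
\nu_F\big(|Y_i-\bar Y_i|\le2W\text{ for all }i\le b\big)\ge1/2.
\end{equation}

Third, $0\le\partial_tF\le l$ almost everywhere. Gaussian integration by parts gives
\[
\E_{\nu_F}Y_b^2=\sum_{t\le b}\kappa_t\,\E_{\nu_F}[1+Y_b\,\partial_tF]\le V+lV(\E_{\nu_F}Y_b^2)^{1/2}.
\]
Hence
\begin{equation}\label{eq:W0}
lW\le l\sqrt V+l^2V\le3\Gamma.
\end{equation}

The next lemma says that we can decide in advance which strands take their maximum at an end point, and lose only a polynomial factor.

\begin{lemma}\label{lem:end}
Every system $F$ can be turned into a system $F'$, by shrinking the sets $X_j$, so that each new set either equals $\{0\}$ or does not contain $0$, and
\[
\cZ(F)\le\Gamma^{3500}\cZ(F').
\]
The same holds with $n$ in place of $0$.
\end{lemma}

\begin{proof}
Call a strand \emph{open} if $0\in X_j$ and $|X_j|\ge2$. After subtracting constants, $c_{j0}=0$ for every open strand. We modify the system in rounds, with two operations. We may split a strand into two copies that share its weight, and we may shrink a set $X_j$. Neither operation increases $F$.

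At the start of a round, let $F$ be the current system, and let $b$ be the largest position that occurs in an open strand. Put $W^2=\Var_{\nu_F}(Y_b)>0$ and $\Theta=300/W$. Let $A$ be the event in \eqref{eq:max}.

\emph{Step 1: pruning.} Consider an open strand. If $\bar Y_i-c_{ji}\ge2W$ for some nonzero $i\in X_j$, delete $0$ from $X_j$. Otherwise delete every nonzero $i$ with $\bar Y_i-c_{ji}\le-2W$. This does not change $F$ on $A$. Every strand that is still open satisfies
\begin{equation}\label{eq:window}
|Y_i-c_{ji}|\le4W\qquad\text{on }A,\text{ for all }i\in X_j.
\end{equation}

\emph{Step 2: closing.} If the open strands have total weight at most $\Theta$, shrink all of them to $\{0\}$ and stop. By \eqref{eq:max} and \eqref{eq:window}, the round lowers $\ln\cZ$ by at most $4W\Theta+\ln2\le2401$.

Otherwise, order the open strands by decreasing $b_j=\max X_j$. Select the first ones, with total weight exactly $\Theta$, splitting one strand if necessary. For $\tau\in[0,1]$, let $F_\tau$ be the system in which every selected strand is replaced by $\tau(Y_{b_j}-c_{jb_j})$. This amounts to one copy of weight $\tau\theta_j$ on $\{b_j\}$ and one copy of weight $(1-\tau)\theta_j$ on $\{0\}$. We have $F_\tau\le F$ everywhere, and $F_\tau\ge F-8W\Theta$ on $A$. Therefore
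\[
f(\tau)=\ln\frac{\cZ(F_\tau)}{\cZ(F)}\in[-2401,0].
\]
By the mean value theorem, some $\tau$ satisfies
\[
f''(\tau)=4\big(f(0)+f(1)-2f(1/2)\big)\le8\cdot2401.
\]
Let $b'$ be the largest position in the open strands of $F_\tau$. Then $b'\le b_j$ for every selected $j$. By \eqref{eq:cov},
\[
f''(\tau)=\Var_{\nu_{F_\tau}}\Big(\sum_{j\text{ selected}}\theta_jY_{b_j}\Big)\ge\Theta^2\Var_{\nu_{F_\tau}}(Y_{b'}).
\]
Thus $\Var_{\nu_{F_\tau}}(Y_{b'})\le8\cdot2401\,W^2/300^2<W^2/4$. We start the next round from $F_\tau$.

Each round lowers $\ln\cZ$ by at most $2401$, and each round but the last at least halves $W$. A round that is not the last has $\Theta<l$, that is, $lW>300$. By \eqref{eq:W0} and $\Gamma\ge4$, there are at most $\log_2\Gamma$ rounds. The total loss is a factor at most $\Gamma^{2401/\ln2}\le\Gamma^{3500}$.

It remains to undo the splitting. In the final system, every copy of an originally open strand $j$ is either $0$ or at most
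\[
\rho_j=\max_{i\in X_j\setminus\{0\}}(Y_i-c_{ji}),
\]
where $X_j$ is the original set. So the final system is at most the one in which each such strand is replaced by $a_j\rho_j$, for some $a_j\in[0,1]$. The value of $\cZ$ is convex in $(a_j)$, and hence is largest at a point with all $a_j\in\{0,1\}$. This point defines $F'$.

For the other end point, write $Y_i=Y_n+\tilde Y_{n-i}$, where the $\tilde Y_r$ are the partial sums of $-\xi_n,\dots,-\xi_1$. The factor $\exp(Y_n\sum_j\theta_j)$ multiplies $\gamma$ by a constant and shifts its mean. Neither effect depends on the sets $X_j$, and the shift can be absorbed into the $c_{ji}$. Now apply the first part to $\tilde Y$.
\end{proof}

\subsection{Simultaneous bounds for all intervals}\label{sub:all}

We return to \eqref{eq:F}. Encode the position $i$ of strand $j$ by $s_{tj}=1$ for $t\le i$ and $s_{tj}=0$ for $t>i$. For $0\le a<b\le n$, call $s=(s_{a+1},\dots,s_b)$ \emph{admissible} if $s_t\in\{0,1\}^m$ and $s_{a+1}\ge\dots\ge s_b$ coordinatewise. Put
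\[
H_{ab}(\xi,s)=\theta\sum_{t=a+1}^b\sum_{j=1}^ms_{tj}(\xi_t-e_{tj}),\qquad Z_*=\E\exp\max_sH_{0n}(\xi,s).
\]
All maxima over $s$ run over admissible $s$. Then $\cZ(F)=Z_*\exp(-\theta\sum_jc_{j0})$, so it suffices to estimate $Z_*$.

Introduce multipliers $\alpha_1,\dots,\alpha_{n-1}\in\mathbb R_+^m$ and levels $v_1,\dots,v_n\in\mathbb R$, with $\alpha_0=\alpha_n=0$ and $v_0=0$. Collect them in a vector $z$ of dimension $M=(n-1)m+n$. Define
\begin{equation}\label{eq:w}
w_{ab}(\xi)=\exp\Big(\max_s\big[H_{ab}(\xi,s)-\alpha_a\cdot s_{a+1}+\alpha_b\cdot s_b\big]+v_a-v_b\Big),
\qquad Z_{ab}(z)=\E w_{ab},
\end{equation}
and set $w_{aa}=Z_{aa}=1$. The maximum separates over $j$, so $w_{ab}$ is evaluated in $O(mn)$ operations. Since $\alpha_t\cdot(s_t-s_{t+1})\ge0$ for admissible $s$,
\begin{equation}\label{eq:sub}
w_{ab}\le w_{at}w_{tb},\qquad Z_{ab}\le Z_{at}Z_{tb}\qquad(a\le t\le b).
\end{equation}
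Moreover, $Z_{0n}(z)=Z_*e^{-v_n}$. Let
\[
P=\Gamma^{7000},\qquad R=n(3\Delta+2n+2\Gamma).
\]

We will use the following theorem of Rinott and Saks \cite{RS} and Aharoni and Keich \cite{AK}. For vectors $\xi^1,\dots,\xi^k$, let $\xi^{[r]}_t$ be the $r$-th largest of $\xi^1_t,\dots,\xi^k_t$. If nonnegative functions satisfy $\prod_rf_r(\xi^r)\le\prod_rg_r(\xi^{[r]})$ for all $\xi^1,\dots,\xi^k$, then
\begin{equation}\label{eq:RS}
\prod_{r=1}^k\E f_r\le\prod_{r=1}^k\E g_r
\end{equation}
under a product measure. The version for finite lattices suffices for our functions, by passing to Riemann sums.

\begin{lemma}\label{lem:all}
There is $z^*=(\alpha^*,v^*)\ge0$ with $\|z^*\|_1\le R$, $v_n^*\le\ln Z_*$, and $Z_{ab}(z^*)\le P$ for all $a<b$.
\end{lemma}

\begin{proof}
An \emph{arc} $\omega=(a,b,\sigma,\sigma')$ consists of nodes $a<b$ and the end values $\sigma=s_{a+1}$, $\sigma'=s_b$ of some admissible $s$. Let
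\[
h_\omega(\xi)=\max\{H_{ab}(\xi,s):s_{a+1}=\sigma,\ s_b=\sigma'\},\qquad L_\omega=\ln\E e^{h_\omega}.
\]
Consider the finite linear program that minimizes $v_n$ subject to $\alpha\ge0$ and
\begin{equation}\label{eq:LP}
L_\omega-\alpha_a\cdot\sigma+\alpha_b\cdot\sigma'\le v_b-v_a\qquad\text{for every arc }\omega.
\end{equation}
Its dual maximizes $\sum_\omega\pi_\omega L_\omega$ over the unit flows $\pi\ge0$ from node $0$ to node $n$ that satisfy
\begin{equation}\label{eq:dual}
\sum_{\omega\text{ into }t}\pi_\omega\sigma'_\omega\ \ge\sum_{\omega\text{ out of }t}\pi_\omega\sigma_\omega\qquad(0<t<n).
\end{equation}
These flows form a nonempty rational polytope, so there is a rational optimal $\pi$. Choose $k$ such that $k\pi$ is integral, and decompose $k\pi$ into $k$ paths from $0$ to $n$. Let $f_r=\exp\sum_\omega h_\omega$, where the sum runs over the arcs of the $r$-th path. Different arcs of one path involve independent variables. Hence
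\[
\prod_{r=1}^k\E f_r=\exp\Big(k\sum_\omega\pi_\omega L_\omega\Big).
\]

Fix $\xi^1,\dots,\xi^k$. Concatenate the maximizers for $\xi^r$ along the $r$-th path, to obtain a sequence $s^r$ with $\ln f_r(\xi^r)=H_{0n}(\xi^r,s^r)$. This sequence need not be admissible. However, $\sum_r(s^r_t-s^r_{t+1})\ge0$ for $0<t<n$. Indeed, each path that skips node $t$ contributes a nonnegative vector, and the paths through $t$ contribute a nonnegative total by \eqref{eq:dual}. The coordinatewise sorted sequences $s^{[r]}$ are therefore admissible. By the rearrangement inequality, applied for each $t$ and $j$,
\[
\sum_rH_{0n}(\xi^r,s^r)\le\sum_rH_{0n}(\xi^{[r]},s^{[r]})\le\sum_r\max_sH_{0n}(\xi^{[r]},s).
\]
Now \eqref{eq:RS} gives $\prod_r\E f_r\le Z_*^k$. By duality, \eqref{eq:LP} has a solution $z^*$ with $v_n^*\le\ln Z_*$.

The function $\ln w_{ab}$ is, up to an additive constant, a system in $\xi_{a+1},\dots,\xi_b$; the multipliers only change the constants $c_{ji}$. Apply Lemma \ref{lem:end} at one end point and then at the other. This fixes $s_{a+1}$ and $s_b$, and gives
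\[
Z_{ab}(z^*)\le P\max_{\omega\text{ from }a\text{ to }b}\exp\big(L_\omega-\alpha^*_a\cdot\sigma+\alpha^*_b\cdot\sigma'+v^*_a-v^*_b\big)\le P.
\]

Finally we bound $z^*$. The arcs with $\sigma=\sigma'=0$ have $L_\omega=0$, so $0\le v_t^*\le v_n^*$. The arc from $0$ to $t$ with $\sigma=\sigma'=\mathbf1$ has $L_\omega\ge-\Delta$ by Jensen's inequality, so $\|\alpha_t^*\|_1\le v_t^*+\Delta$. Also
\[
v_n^*\le\ln Z_*\le\Delta+\sum_t\ln\E e^{l\max(\xi_t,0)}\le\Delta+n+\Gamma.
\]
Summing over $t$ gives $\|z^*\|_1\le R$.
\end{proof}

\subsection{Fast evaluation by a branching process}\label{sub:branch}

Fix $z$ with $\alpha\ge0$. When $b=a+1$, the function $\ln w_{ab}$ is piecewise linear in one variable, with at most $m+1$ pieces. So we can integrate $w_{ab}\gamma_b$ over each piece, and sample from it, with the Gaussian distribution function and its inverse. Longer intervals are handled by the next lemma.

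\begin{lemma}\label{lem:branch}
Let $B\ge1$, and suppose that $Z_{a'b'}\le B$ whenever $a\le a'<b'\le b$. Let $g$ be a function of $\xi_{a+1},\dots,\xi_b$ with $|g|\le1$. There is an unbiased estimator of $\E[w_{ab}g]$ with variance at most $nB^3$. Its expected number of operations and of evaluations of $g$ is polynomial in $m,n,B$.
\end{lemma}

\begin{proof}
Start generation $a$ with one individual, whose history is empty. An individual with history $(\xi_{a+1},\dots,\xi_{t-1})$ has children in generation $t$ at the points $\xi_t$ of a Poisson process with intensity $(w_{at}/w_{a,t-1})\,\gamma_t$. By \eqref{eq:sub}, this process is obtained by thinning one with intensity $w_{t-1,t}\gamma_t$.

By induction, generation $t$ has mean measure $w_{at}\gamma$. It therefore has expected size $Z_{at}\le B$, and needs $Z_{a,t-1}Z_{t-1,t}\le B^2$ proposals on average. This bounds the cost. The estimator is the sum of $g$ over generation $b$.

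Put $g_t=\E[w_{ab}g\mid\xi_{a+1},\dots,\xi_t]/w_{at}$. By \eqref{eq:sub}, $|g_t|\le Z_{tb}\le B$. The sums of $g_t$ over generation $t$ form a martingale, which starts at $\E[w_{ab}g]$ and ends at the estimator. By the variance formula for Poisson sums, its increment at step $t$ has variance $\E[w_{at}g_t^2]\le B^3$.
\end{proof}

\subsection{Algorithm implementation}\label{sub:impl}

It remains to find suitable multipliers. By \eqref{eq:w}, $\ln w_{ab}(\xi)$ is a maximum of affine functions of $z$. Let $g_{ab}(\xi)\in\{-1,0,1\}^M$ be the slope of a maximizing one, and put $U_{ab}=\E[w_{ab}g_{ab}]$. Jensen's inequality gives
\begin{equation}\label{eq:subgrad}
\frac{U_{ab}}{Z_{ab}(z)}\cdot(z-z^*)\ge\ln Z_{ab}(z)-\ln Z_{ab}(z^*).
\end{equation}
We use the relaxation method \cite{MS}, always correcting a shortest interval whose integral is too large. All shorter intervals have then been checked, so Lemma \ref{lem:branch} applies. Algorithm \ref{alg} gives the pseudo-code.

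\begin{algorithm}
\caption{Estimation of $Z_*$}\label{alg}
\begin{algorithmic}[1]
\State $z\leftarrow0$, \ $\zeta\leftarrow\min\{\delta/12,\ 1/(2R\sqrt M)\}$
\Loop
\For{all $a<b$, in order of increasing $b-a$}
\State compute $\hat Z_{ab}$ and $\hat U_{ab}$, with additive error at most $\zeta$ in each entry
\If{$\hat Z_{ab}>4P$} set $\hat g\leftarrow\hat U_{ab}/\hat Z_{ab}$ and go to line \ref{line:step}
\EndIf
\EndFor
\If{$\hat Z_{0n}\ge1/4$} \Return $e^{v_n}\hat Z_{0n}$
\EndIf
\State $\hat g\leftarrow$ the unit vector of the coordinate $v_n$
\State $z\leftarrow\max\{z-\hat g/(8M),\,0\}$, coordinatewise\label{line:step}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d=1$. With probability at least $1-\eta$, $\delta$-estimates of all entries of $J_1,\dots,J_l$ are obtained in
\[
O(lN)+(\Gamma/\delta)^{O(1)}\ln(1/\eta)
\]
operations. The implied constants are absolute.
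\end{theorem}

\begin{proof}
First suppose that all estimates in line 4 are correct. We show by induction that $\|z-z^*\|_2\le R$, and that every update lowers $\|z-z^*\|_2^2$ by at least $1/(16M)$.

If $\hat g$ comes from line 5, then $Z_{ab}(z)>3P$, so the right side of \eqref{eq:subgrad} exceeds $1$. The entries of $U_{ab}/Z_{ab}$ lie in $[-1,1]$, and those of $\hat g$ differ from them by at most $2\zeta/\hat Z_{ab}\le\zeta$. Since $\zeta\|z-z^*\|_1\le\zeta R\sqrt M\le1/2$, we get $\hat g\cdot(z-z^*)\ge1/2$.

If $\hat g$ comes from line 7, then $Z_*e^{-v_n}<1/3$. Hence $\hat g\cdot(z-z^*)=v_n-v_n^*>1$.

In both cases $\|\hat g\|_2^2\le4M$. Taking the positive part does not increase the distance to $z^*\ge0$. So the squared distance drops by at least
\[
\frac1{8M}-\frac{4M}{64M^2}=\frac1{16M}.
\]
The algorithm therefore stops after at most $16MR^2$ updates. At that time $|Z_{0n}/\hat Z_{0n}-1|\le4\zeta\le\delta/3$, so the output is a $\delta$-estimate of $Z_*$.

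Now consider line 4. For $b=a+1$ the integrals are computed exactly. For longer intervals, every proper subinterval has passed the test, so its integral is at most $5P$. By \eqref{eq:sub}, Lemma \ref{lem:branch} applies with $B=25P^2$. The total number of estimates is polynomial in $M$ and $R$. Average polynomially many fresh runs for each of them. By Chebyshev's inequality, all estimates are then correct with probability at least $0.95$. By Markov's inequality, a polynomial cap on the running time adds at most $0.05$ to the failure probability.

Together with Subsection \ref{sub:gauss}, we obtain a $3\delta$-estimate of $Z$ on the coarse mesh with probability above $3/4$, in $(\Gamma/\delta)^{O(1)}$ operations. Apply Lemma \ref{lem:coarse} and rescale $\delta$.
\end{proof}

These estimates are accurate enough to drive the Sinkhorn algorithm. The argument is the usual analysis of its greedy form \cite{LHCJ}, with an allowance for errors.

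\begin{corollary}\label{cor:solve}
Let $d=1$. With probability $1-\eta$, and in $O(lN)+(\Gamma/\delta)^{O(1)}\ln(1/\eta)$ operations, one obtains $W_\varepsilon$ up to an additive error $\varepsilon\delta$. One also obtains vectors $\phi_q$ such that every marginal of $T=K\prod_q\phi_q/Z(\phi)$ is within $\delta$ of the prescribed one in $\ell^1$.
\end{corollary}

\begin{proof}
Write $\phi_q=u_qe^{f_q}$, and let $\mathcal D(f)=\sum_q\langle f_q,u_q\rangle-\ln Z(\phi)$. This is the concave dual function, so
\[
W_\varepsilon/\varepsilon=\max\mathcal D+\sum_q\langle u_q,\ln u_q\rangle,\qquad0\le\mathcal D(0)\le\max\mathcal D\le\Gamma.
\]
Its gradient in $f_q$ is $u_q-p_q$, where $p_q=\phi_qJ_q/\langle\phi_q,J_q\rangle$ is the $q$-th marginal of $T$.

Put $\rho=\delta/(2l(\Gamma+1))$ and $\tau=\rho^2/128$. Start at $f=0$ and use $\tau$-estimates $\hat J_q$. They determine each $p_q$ within $\rho/4$ in $\ell^1$. While some estimated marginal differs from $u_q$ by more than $\rho/2$, set $f_q\leftarrow-\ln\hat J_q$. The exact update would raise $\mathcal D$ by $\mathrm{KL}(u_q\|p_q)$, which is at least $\rho^2/32$ by Pinsker's inequality. The errors cost at most $2\tau=\rho^2/64$. So there are at most $64\Gamma/\rho^2$ updates, and at the end all $\|p_q-u_q\|_1\le\rho$.

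Each $\ln J_q$ has oscillation at most $\Gamma$. Hence the $f_q$, and the components of a maximizer, have oscillation at most $\Gamma+1$. Concavity gives $\max\mathcal D-\mathcal D(f)\le l(\Gamma+1)\rho=\delta/2$, and we know $\mathcal D(f)$ within $\tau$.

All $f_q$ are constant on the cells of one coarse mesh. The iteration therefore needs only the cell masses of the $u_q$, and the $O(lN)$ term is paid once. A union bound over the updates completes the proof.
\end{proof}

The transport cost $\langle c,T\rangle$, which is the output in \cite{CCLJW}, is available at the same cost. Replace $c$ by $\beta c$ and keep $\phi$ fixed. Then $\langle c,T\rangle/\varepsilon=-\partial_\beta\ln Z$ at $\beta=1$, and $0\le\partial_\beta^2\ln Z\le\Gamma^2$. So a difference quotient with step $\delta/\Gamma^2$, formed from $(\delta^2/\Gamma^2)$-estimates, has error $O(\delta)$.

\section{Various generalizations}\label{sec:gen}

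This section considers exact products and higher dimensions. Both rely on one identity. For any bounded function $\bar\mu$ on $[0,D]$, \eqref{eq:layer} shows that the one-dimensional kernel is
\begin{equation}\label{eq:rankone}
K=K_{\bar\mu}\,e^{\|\mu-\bar\mu\|_2^2/\varepsilon},\qquad
K_{\bar\mu}(y)=e^{-\|\bar\mu\|_2^2/\varepsilon}\prod_{q=1}^l\exp\Big(-\frac1\varepsilon\int_0^{y_q}(l-2\bar\mu)\Big).
\end{equation}
The tensor $K_{\bar\mu}$ has rank one. The lower bounds below concern bit complexity. In them the mesh has unit spacing, and $\lambda=e^{-1/\varepsilon}$ and the $\phi_q$ are rational.

\subsection{Exact tensor-vector products}

The factor $l!$ can also be reduced without any approximation, by a recursion over subsets in the manner of \cite{HK}.

\begin{theorem}
Let $d=1$. All of $J_1,\dots,J_l$ can be computed exactly and deterministically in $O(l2^lN)$ operations. Computing $Z$ exactly is \#P-hard, even when $N=l$ and $\Gamma$ is polynomial in $l$.
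\end{theorem}

\begin{proof}
Keep one number $a(S)$ for each $S\subset\{1,\dots,l\}$, starting from $a(\emptyset)=1$ and $a(S)=0$ otherwise. Visit the mesh points $x_i$ from left to right. At $x_i$, for $q=1,\dots,l$ in turn, add $\phi_q(x_i)a(S\setminus\{q\})$ to $a(S)$ for all $S\ni q$. Before moving to $x_{i+1}$, multiply each $a(S)$ by $\exp(-(x_{i+1}-x_i)|S|(l-|S|)/\varepsilon)$.

By induction, $a(S)$ is the total weight of all placements of the indices in $S$ on the points visited so far. By \eqref{eq:layer}, the final value of $a(\{1,\dots,l\})$ is $Z$. All partial derivatives of $Z$ are obtained at a constant multiple of this cost \cite{BS}.

For hardness, let $(a_{qi})$ be an $l\times l$ matrix with entries in $\{0,1\}$. Take the mesh $\{0,\dots,l-1\}$, $1/\lambda=Q=l!+1$, and $\bar\mu=l-t$ on $[t-1,t)$. Choose $\phi_q(i)$ to be $a_{qi}$ divided by the $q$-th factor of $K_{\bar\mu}$. Then
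\[
Q^{\|\bar\mu\|_2^2}Z=\sum_yQ^{\|\mu-\bar\mu\|_2^2}\prod_qa_{q,y_q}.
\]
The exponents are nonnegative integers, and $\mu=\bar\mu$ exactly when $y$ is a permutation. So the remainder of this number modulo $Q$ is the permanent, which is \#P-hard \cite{Valiant}.
\end{proof}

\subsection{High dimension generalization}

For $d\ge2$, the linear dependence on $N$ persists for estimates, and the dependence on $l$ is subexponential when $D/\varepsilon$ is fixed.

\begin{theorem}\label{thm:highd}
For fixed $d$, with probability $1-\eta$, $\delta$-estimates of all entries of $J_1,\dots,J_l$ are obtained in
\[
O(lN)+\exp\big(O(\Gamma^{1/3}\ln\Gamma)\big)\,\delta^{-O(1)}\ln(1/\eta)
\]
operations.
\end{theorem}

\begin{proof}
Let $b=\lceil\Gamma^{1/3}\rceil$, and divide $[0,D]$ into $b^2$ equal cells. Let $\mathcal N$ be the set of nonincreasing functions that are constant on the cells, with values in $\{0,l/b,\dots,l\}$. Then $|\mathcal N|\le(b^2+1)^b$.

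Given $\mu$, define $\bar\mu\in\mathcal N$ on each cell by rounding down the value of $\mu$ at its right end. The decrements $o_k$ of $\mu$ over the cells sum to at most $l$. Hence
\[
\frac{\|\mu-\bar\mu\|_2^2}{\varepsilon}\le\frac{D}{\varepsilon b^2}\sum_{k=1}^{b^2}(o_k+l/b)^2\le\frac{4\Gamma}{b^2}\le4b.
\]
The kernel is a product over the $d$ coordinates. Let $\bar K$ be the sum of the $|\mathcal N|^d$ products of tensors $K_{\bar\mu}$, one for each coordinate. By \eqref{eq:rankone},
\[
|\mathcal N|^{-d}\le K/\bar K\le e^{4db}.
\]
Each term of $\bar K$ has rank one. So on the coarse mesh we can compute $\bar Z=\sum_y\bar K\prod_q\phi_q$, and sample from $\bar K\prod_q\phi_q/\bar Z$, in $|\mathcal N|^d(\Gamma/\delta)^{O(1)}$ operations. The estimator $\bar ZK(y)/\bar K(y)$ has mean $Z$ and relative variance at most $e^{4db}|\mathcal N|^d$. Average independent samples and apply Lemma \ref{lem:coarse}.
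\end{proof}

The planar algorithm of \cite{CCLJW} is worked out for $l=3$, and larger $l$ is described there as analogous. Part (b) of the next theorem shows that a bound $f(l)N$ for all $l$, with operations of polynomial bit cost, cannot be expected. Part (a) shows that the exponent $1/3$ above cannot be lowered. The construction is a form of Marx's grid tiling \cite{Marx}.

\begin{theorem}
Let $d=2$, and consider estimating $Z$ within a factor $2$.
\begin{enumerate}
\item[(a)] The problem is NP-hard for a fixed $\lambda$. Under the randomized Exponential Time Hypothesis, it cannot be solved in time $(lN)^{O(1)}\exp(\Gamma^{1/3-\beta})$ for any $\beta>0$.
\item[(b)] It cannot be solved in time $f(l)(N\Gamma)^{O(1)}$ for any computable $f$, unless \textsc{Clique} has a randomized fixed-parameter algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a bipartite graph with $l$ edges, number the vertices on each side from $0$, and fix an integer $k$. To each edge $e=(p,q)$ assign one marginal, supported on the points $(kp+a_e,kq+b_e)$ with $0\le a_e,b_e<k$. If two edges have different left ends, the difference of their first coordinates has a fixed sign. The same holds for right ends and second coordinates. So the cost is a sum of functions of single edges, plus
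\[
E=\sum_{\{e,e'\}:\text{ same left end}}|a_e-a_{e'}|+\sum_{\{e,e'\}:\text{ same right end}}|b_e-b_{e'}|.
\]
Absorb the single-edge terms into the $\phi_e$. For any $\{0,1\}$-valued functions $\psi_e$, we can thus arrange that
\[
Z=\sum_{(a_e,b_e)_e}\lambda^{E}\prod_e\psi_e(a_e,b_e).
\]

(a) Dinur's theorem \cite[Theorem 8.1]{Dinur} gives a constant $c_0>0$ and a polynomial-time reduction from 3-CNF formulas of size $n$ to 3-CNF formulas with $L=n(\ln n)^{O(1)}$ clauses. Satisfiable formulas stay satisfiable. Otherwise every assignment violates at least $c_0L$ clauses.

Use the clause--variable incidence graph, with $k=8$. Let $\psi_e(a,b)=1$ when $a$ encodes a satisfying assignment of the clause that gives the variable the value $b$. A satisfiable formula gives $Z\ge1$.

Conversely, take any nonzero term, and give each variable the majority value of its $b_e$. A violated clause either has two edges with different $a_e$, or has an edge with a minority value $b_e$. So at most $E$ clauses are violated. For an unsatisfiable formula, $Z\le8^{3L}\lambda^{c_0L}\le1/8$ once $\lambda^{c_0}\le8^{-4}$.

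Here $l=O(L)$, $N=O(L^2)$ and $\Gamma=O(L^3)$. The stated running time would therefore decide formulas of size $n$ in time $2^{o(n)}$. By the sparsification lemma \cite{IPZ}, this contradicts the hypothesis.

(b) To detect an $r$-clique in a graph with $k\ge2$ vertices, use the complete bipartite graph with $r$ vertices on each side, so that $l=r^2$. Let $\psi_{(p,q)}$ be the adjacency matrix for $p\ne q$ and the identity matrix for $p=q$. The nonzero terms with $E=0$ are exactly the ordered $r$-cliques. With $\lambda=k^{-2l}/8$, we have $Z\ge1$ if a clique exists, and $Z\le1/8$ otherwise. Both $N$ and $\Gamma$ are polynomial in $r$ and $k$.
\end{proof}

\section{Conclusion}\label{sec:con}

For the pairwise $L^1$ cost on a line, the Sinkhorn products and the regularized MMOT problem can be approximated in time linear in $N$ and polynomial in $l$, $D/\varepsilon$ and $1/\delta$. Under standard complexity assumptions, no such bound holds for exact evaluation or for the products in the plane. The algorithm of Section \ref{sec:alg} is randomized, and the degree of its polynomial is very large; we have not tried to optimize it. The results are theoretical, and we report no numerical experiments. For moderate $l$, the exact recursion with $O(l2^lN)$ operations is the one to implement. We do not know whether the polynomial algorithm can be made deterministic, or polynomial in $\ln(1/\varepsilon)$.

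\end{document}
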